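\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[State feedback regulation without conformity]{State Feedback Regulation without the Conformity Assumption: a Hautus Criterion for the Regulator Equations on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} {\small
We study the state feedback regulation problem (SFRP) with bounded control and observation operators and an exosystem given by an isometric group. Without exponential stability, its characterization by the regulator equations has rested on the assumed solvability of a Sylvester equation. We determine when this assumption can be dropped. Let the state and output spaces be Hilbert spaces, and let the closed loop be either bounded and polynomially stable, or strongly stable with an admissible exosystem. Then a weighted Hautus inequality on the spectrum of the exosystem makes the SFRP equivalent to the regulator equations on the correspondingly weighted space of exosystem states. If the observation operator is compact, the inequality is also necessary for this equivalence to hold for all reference and disturbance operators. On Banach spaces we characterize polynomial regulation of smooth data for polynomially stable closed loops that need not be bounded. For polynomially stable Riesz spectral systems with separated frequencies and a Hilbert exosystem space, we characterize the SFRP with no loss of smoothness. This yields a SISO system for which the SFRP is solvable although the regulator equations have no bounded solution.}

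\section{INTRODUCTION}

Consider the plant
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t)+Pw(t),\qquad y(t)=Cz(t),\qquad z(0)=z_0,
\end{equation}
driven by the exosystem
\begin{equation}\label{exo}
\dot w(t)=Sw(t),\qquad y_r(t)=Qw(t),\qquad w(0)=w_0 .
\end{equation}
The spaces $Z,U,Y,W$ are complex Banach spaces, $A$ is the generator of a $C_0$-semigroup on $Z$, and $S$ is the generator of a $C_0$-group of isometries $T_S(t)$ on $W$. The operators $B\in\LL(U,Z)$, $C\in\LL(Z,Y)$, $P\in\LL(W,Z)$ and $Q\in\LL(W,Y)$ are bounded. The state feedback regulation problem (SFRP) asks for a control law
\begin{equation}\label{law}
u(t)=Kz(t)+Lw(t),\qquad K\in\LL(Z,U),\quad L\in\LL(W,U),
\end{equation}
that stabilizes the plant and makes the error $e(t)=y(t)-y_r(t)$ tend to zero. We write
$$A_K=A+BK,\qquad \Delta=BL+P,\qquad \Sigma=\{\omega\in\R: i\omega\in\sigma(S)\},$$
and $T_K(t)$ denotes the semigroup generated by $A_K$.

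In finite dimensions, Francis \cite{Francis} characterized the solvability of this problem by the regulator equations
\begin{equation}\label{reg}
\Pi S=A\Pi+B\Gamma+P,\qquad C\Pi=Q .
\end{equation}
His theorem was extended to exponentially stabilizable plants with finite-dimensional exosystems by Byrnes, Lauk\'o, Gilliam and Shubov \cite{Byrnes}, and to regular linear systems by Natarajan, Gilliam and Weiss \cite{NGW}. Under weaker stability, the difficulty is the necessity of \eqref{reg}. For $L=\Gamma-K\Pi$, the first equation in \eqref{reg} is the Sylvester equation
\begin{equation}\label{syl}
\Pi S=A_K\Pi+\Delta ,
\end{equation}
and this equation may have no bounded solution.

Immonen and Pohjolainen \cite{IP,Immonen} proved necessity for strongly stable closed loops when $\Delta$ is a \emph{regular} operator. Boulite, Bouslous, Maniar and Saij \cite[Theorems 4.7--4.9]{BBMS} proved it for bounded polynomially stable closed loops when $\Delta$ is \emph{conform}, and they left unbounded semigroups open. Each of these two hypotheses is equivalent to the existence of a bounded solution of \eqref{syl}, so the first regulator equation is in effect assumed.

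Later work on error feedback allows unbounded $B$ and $C$ but has the same structure. Paunonen and Pohjolainen \cite[Theorem 5]{PP} assume that the Sylvester equation is solvable on a space of smooth exosystem states, and they test this by a series criterion for block diagonal exosystems \cite[Theorem 8]{PP}; see also \cite{Paunonen}. For periodic forcing and without an output, the loss of smoothness caused by polynomial stability was studied recently in \cite{GMW,LR,MSW}. In \cite{MSW} it is identified with the growth of the resolvent along the forcing frequencies.

We work in either of the following settings, which are those of \cite{BBMS} and \cite{IP} respectively.
\begin{itemize}
\item \emph{Polynomial setting.} The semigroup $T_K$ is bounded, $0\in\rho(A_K)$, and $\|T_K(t)A_K^{-1}\|\le Nt^{-1/\alpha}$ for $t>0$, where $\alpha>0$. The exosystem is arbitrary. The law \eqref{law} \emph{solves the SFRP on $W$} if $e(t)\to0$ for all $(z_0,w_0)\in Z\times W$ and $\|e(t)\|=O(t^{-1/\alpha})$ for each $(z_0,w_0)\in D(A)\times D(S)$.
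\item \emph{Strong setting.} The semigroup $T_K$ is strongly stable. The exosystem is \emph{admissible}: if $\phi\in W^*$, $w\in W$ and $\phi(T_S(t)w)\to0$ as $t\to\infty$, then $\phi(w)=0$. This holds for instance when all orbits are almost periodic. The law \eqref{law} \emph{solves the SFRP on $W$} if $e(t)\to0$ for all $(z_0,w_0)\in Z\times W$.
\end{itemize}
To a weight $m\ge1$, such as $1$, $(1+|\omega|)^s$ or $e^{s|\omega|}$, we associate in Section \ref{sec:prelim} an invariant space $W_m\subset W$. It equals $W$ for $m=1$, and it is the domain of $m(-iS)$ if $W$ is a Hilbert space. The SFRP \emph{on $W_m$} is the same problem for the exosystem restricted to $W_m$.

Our main result, Theorem \ref{main}, concerns Hilbert spaces $Z$ and $Y$ and the Hautus inequality
\begin{equation}\label{H}
\|x\|\le c\,m(\omega)\big(\|(i\omega-A_K)x\|+\|Cx\|\big),\qquad \omega\in\Sigma,\ x\in D(A). \tag{H$_m$}
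\end{equation}
If \eqref{H} holds, then for all $P,Q,L$ the law \eqref{law} solves the SFRP on $W_m$ exactly when \eqref{reg} has a solution on $W_m$ with $L=\Gamma-K\Pi$. If $C$ is compact, in particular if $\dim Y<\infty$, this equivalence in turn implies \eqref{H}. Thus a hypothesis on the unknown operator $L$ is replaced by a condition on $A_K$, $C$ and $\sigma(S)$, and for compact $C$ no weaker condition suffices. The space $W$ may be any Banach space, and $S$ need not have eigenvectors.

For compact $C$ it follows that conformity can be deleted from the theorem of \cite{BBMS} precisely when the resolvent of $A_K$ is bounded on $\sigma(S)$. In the polynomial setting it can always be deleted at the cost of $\alpha$ derivatives (Corollary \ref{cor:one}). If $W$ is also a Hilbert space, the sufficient condition $\Delta\in\LL(W,D((-A_K)^{\alpha+\varepsilon}))$ for conformity \cite[Proposition 4.4]{BBMS} remains valid for $\varepsilon=0$ (Corollary \ref{cor:end}).

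On Banach spaces, Theorem \ref{banach} characterizes polynomial regulation of smooth data for any polynomially stable closed loop, with no conformity, admissibility or boundedness assumption. In Section \ref{sec:appl} we treat Riesz spectral systems with separated frequencies and show that bounded solutions of \eqref{reg} are not necessary for the SFRP.

Weighted Hautus tests are familiar from the study of damped systems \cite{CPSST}. The combination of a time cut-off with Plancherel's theorem in Lemma \ref{key} is borrowed from the observability arguments of Burq and Zworski \cite{BZ} and Miller \cite{Miller}. The idea of posing the problem on a scale of exosystem spaces is taken from \cite{PP}.

\section{Preliminaries on polynomial stability and spectral subspaces}\label{sec:prelim}

The letter $c$ denotes positive constants that may change from line to line, and $R(\lambda,A)=(\lambda-A)^{-1}$. Domains carry their graph norms. When $T_K$ is bounded we put $M=\sup_{t\ge0}\|T_K(t)\|$.

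Fix $\mu$ larger than the growth bound of $T_K$ and let $R_\mu=R(\mu,A_K)$. Following \cite{BEPS}, we call $T_K$, bounded or not, \emph{polynomially stable} if $\|T_K(t)(\mu-A_K)^{-a}\|\le ct^{-b}$ for some $a,b>0$ and all $t>0$. Since $T_K(t)R_\mu^{kj}=(T_K(t/j)R_\mu^k)^j$, there is then an integer $q\ge1$ such that
\begin{equation}\label{q}
\|T_K(t)R_\mu^q\|\le c(1+t)^{-2},\qquad t\ge0 .
\end{equation}
In the polynomial setting $T_K$ is strongly stable, $i\R\subset\rho(A_K)$, and
\begin{equation}\label{res}
\|R(i\omega,A_K)\|\le c(1+|\omega|)^\alpha,\qquad\omega\in\R ;
\end{equation}
see \cite{BD,BT}.

We use the Fourier transform $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$. For $w\in W$, let $\spec(w)$ be the support of the distributional Fourier transform of $t\mapsto T_S(t)w$. For closed $F\subset\R$, the set $W(F)=\{w:\spec(w)\subset F\}$ is a closed invariant subspace. Put
$$W^r=W([-r,r]),\qquad W_c=\bigcup_{r>0}W^r,\qquad g\star w=\int_\R g(t)T_S(-t)w\,dt,$$
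where $g$ is a Schwartz function. We need three standard facts; for the first two see \cite{Arveson} and \cite[Chapter 8]{Davies}.
\begin{enumerate}
\item[(F1)] $\spec(g\star w)\subset\supp\hat g\cap\spec(w)$, and $g\star w=w$ if $\hat g=1$ near $\spec(w)$.
\item[(F2)] $\Sigma$ is the closure of $\bigcup_w\spec(w)$. Hence $w\mapsto g\star w$ is not the zero operator if $\hat g=1$ near a point of $\Sigma$.
\item[(F3)] (Bernstein's inequality.) A bounded continuous function $v$ with $\supp\hat v\subset[\omega-\delta,\omega+\delta]$ is smooth, and $\|\dot v-i\omega v\|_\infty\le\delta\|v\|_\infty$. In particular $S$ is bounded on each $W^r$.
\end{enumerate}
From now on $g$ is a fixed Schwartz function with $\hat g=1$ on $[-2,2]$ and $\supp\hat g\subset[-3,3]$. We set $g_r(t)=rg(rt)$ and $c_0=\|g\|_1$.

\begin{defn}
A \emph{weight} is a continuous function $m:\R\to[1,\infty)$ for which there is $\kappa\ge1$ with $m(\omega)\le\kappa\, m(\omega')$ whenever $|\omega-\omega'|\le1$. Let $F_j=\{2^{j-1}\le m\le2^{j+1}\}$ for $j\ge0$. The space $W_m$ consists of the $w\in W$ for which
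$$\|w\|_m=\inf\Big\{\Big(\sum_{j\ge0}4^j\|w_j\|^2\Big)^{1/2}:\ w=\sum_{j\ge0}w_j,\ w_j\in W(F_j)\Big\}<\infty .$$
\end{defn}

The Cauchy--Schwarz inequality gives $\|w\|\le2\|w\|_m$. As a quotient of a weighted $\ell^2$-sum of the spaces $W(F_j)$, the space $W_m$ is complete, and $T_S$ acts on it as a $C_0$-group of isometries. Its generator $S_m$ is the part of $S$ in $W_m$. The interiors of the $F_j$ cover $\R$, so a smooth partition of unity and (F1) show that each $W^r$ embeds continuously in $W_m$. For $m=1$ we have $W_m=W$ with an equivalent norm. If $W$ is a Hilbert space, the spectral theorem shows that $\|w\|_m$ is equivalent to $\|m(-iS)w\|$.

\begin{defn}
Let $X$ be one of the spaces $W$, $W_m$, $D(S^q)$, $W^r$, and let $S_X$ be the part of $S$ in $X$. A \emph{solution of \eqref{reg} on $X$} is a pair $\Pi\in\LL(X,Z)$, $\Gamma\in\LL(X,U)$ with $\Pi D(S_X)\subset D(A)$ that satisfies the first equation on $D(S_X)$ and the second on $X$. A \emph{local solution} is a pair of linear maps on $W_c$ that is a solution on every $W^r$. A solution is \emph{associated with} \eqref{law} if $L=\Gamma-K\Pi$. Solutions of \eqref{syl} on $X$, and local ones, are defined in the same way.
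\end{defn}

An associated solution of \eqref{reg} is thus the same thing as a solution of \eqref{syl} with $C\Pi=Q$. Let $X$ be $W$, $W_m$ or $D(S^q)$. Since $(g_r)$ is an approximate identity, $W_c$ is dense in $X$ and in $D(S_X)$. As $A$ is closed, a local solution extends to a solution on $X$ if and only if it is bounded for the norm of $X$.

The next lemma is well known; see \cite{Phong} and \cite[Lemmas 3.1 and 4.2]{BBMS}.

\begin{lem}\label{basic}
{\rm(a)} If $\Pi$ solves \eqref{syl} on $X$, then for $w\in X$ and $t\ge0$,
\begin{equation}\label{duh}
\Lambda(t)w:=\int_0^tT_K(t-s)\Delta T_S(s)w\,ds=\Pi T_S(t)w-T_K(t)\Pi w .
\end{equation}

{\rm(b)} Let $G$ generate a $C_0$-semigroup $T_G$ on $Z$, and let $D\in\LL(W,Z)$ satisfy $\int_0^\infty\|T_G(t)D\|\,dt<\infty$. Then $\Pi w=\int_0^\infty T_G(t)DT_S(-t)w\,dt$ solves $\Pi S=G\Pi+D$ on $W$.
\end{lem}

\begin{proof}
For (a), differentiate $s\mapsto T_K(t-s)\Pi T_S(s)w$ for $w\in D(S_X)$ and use density. For (b), take $w\in D(S)$ and differentiate at $h=0$ the identity
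$T_G(h)\Pi w=\Pi T_S(h)w-\int_0^hT_G(t)DT_S(h-t)w\,dt$.
\end{proof}

The error can be written as
$$e(t)=CT_K(t)z_0+E(t)w_0,\qquad E(t)=C\Lambda(t)-QT_S(t)\in\LL(W,Y).$$
In both settings the first term has the decay required by the SFRP, so only $E(t)$ matters. If $\Pi$ solves \eqref{syl} on $X$ and $w_0\in X$, then \eqref{duh} gives
\begin{equation}\label{err}
e(t)=CT_K(t)(z_0-\Pi w_0)+(C\Pi-Q)T_S(t)w_0 .
\end{equation}

\section{Sufficient conditions for the solvability of the SFRP}

All spaces in this section are Banach spaces. We begin with the classical sufficiency argument of \cite{IP,BBMS}, and record two estimates for later use.

\begin{prop}\label{suff}
In either setting, if \eqref{reg} has an associated solution on $W_m$, then \eqref{law} solves the SFRP on $W_m$. Moreover $\|E(t)w\|\le M\|C\|\|\Pi\|\|w\|_m$, and in the polynomial setting
$$t^{1/\alpha}\|E(t)w\|\le N\|C\|\big(\|\Pi\|\|Sw\|_m+\|\Delta\|\|w\|\big),\qquad w\in D(S_m).$$
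\end{prop}

\begin{proof}
By \eqref{err}, $E(t)w=-CT_K(t)\Pi w$. Now use strong stability and, for $w\in D(S_m)$, the identity $A_K\Pi w=\Pi Sw-\Delta w$.
\end{proof}

Under polynomial stability, the Sylvester equation is always solvable on smooth vectors. The formula in the proof is an operator form of integration by parts; compare \cite[Lemma 2.2]{LR}.

\begin{lem}\label{smooth}
Let $T_K$ be polynomially stable, not necessarily bounded, and let $q$ be as in \eqref{q}. For every $\Delta\in\LL(W,Z)$, equation \eqref{syl} has exactly one local solution, and this solution extends to a solution on $D(S^q)$.
\end{lem}

\begin{proof}
By \eqref{q} and Lemma \ref{basic}(b), there is $\Pi_0\in\LL(W,Z)$ with $(\mu-A_K)\Pi_0-\Pi_0(\mu-S)=R_\mu^q\Delta$ on $D(S)$. Define
$$\Pi=\Pi_0(\mu-S)^q+\sum_{k=0}^{q-1}R_\mu^{k+1}\Delta(\mu-S)^k\in\LL(D(S^q),Z).$$
It maps $D(S^{q+1})$ into $D(A)$. On that space, $(\mu-A_K)\Pi-\Pi(\mu-S)$ equals
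$$R_\mu^q\Delta(\mu-S)^q+\sum_{k=0}^{q-1}\big(R_\mu^k\Delta(\mu-S)^k-R_\mu^{k+1}\Delta(\mu-S)^{k+1}\big)=\Delta ,$$
which is \eqref{syl}. The difference $D$ of two local solutions satisfies $DS=A_KD$, and hence $D=R_\mu^qD(\mu-S)^q$ on $W_c$. For $w\in W^r$, \eqref{duh} and \eqref{q} give
$$Dw=T_K(t)DT_S(-t)w=T_K(t)R_\mu^qD(\mu-S)^qT_S(-t)w\longrightarrow0 ,$$
so $D=0$.
\end{proof}

For an unbounded semigroup, decay can be expected only for regular initial states. Regularity is measured by the generator of the extended closed loop,
$$\mathcal A(z,w)=(A_Kz+\Delta w,Sw),\qquad D(\mathcal A)=D(A)\times D(S).$$

\begin{prop}\label{suff2}
Let $T_K$ be polynomially stable, not necessarily bounded. If \eqref{reg} has an associated solution on $D(S^q)$, then $\|e(t)\|=O(t^{-2})$ for all $(z_0,w_0)\in D(\mathcal A^{2q})$.
\end{prop}

\begin{proof}
If $(z,w)\in D(\mathcal A^k)$, then $w\in D(S^k)$. So $J(z,w)=z-\Pi w$ is defined on $D(\mathcal A^q)$. By \eqref{syl}, $J$ maps $D(\mathcal A^{q+1})$ into $D(A)$, and $A_KJ=J\mathcal A$ there. By induction, $J$ maps $D(\mathcal A^{2q})$ into $D(A_K^q)$. The claim follows from \eqref{err} and \eqref{q}.
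\end{proof}

\section{Necessary conditions for the solvability of the SFRP}

We first treat Banach spaces. The last assertion of the following theorem is in the spirit of Massera's principle, which links bounded and periodic solutions (see \cite{MSW}).

\begin{thm}\label{banach}
Let $Z,U,Y,W$ be Banach spaces, and let $T_K$ be polynomially stable, not necessarily bounded. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item There is $\beta>0$ such that $\|e(t)\|=O(t^{-\beta})$ for each $(z_0,w_0)\in\bigcap_kD(\mathcal A^k)$ with $w_0\in W_c$.
\item The equations \eqref{reg} have an associated local solution.
\item The equations \eqref{reg} have an associated solution on $D(S^q)$.
\item $\|e(t)\|=O(t^{-2})$ for each $(z_0,w_0)\in D(\mathcal A^{2q})$.
\end{enumerate}
In the polynomial setting, \eqref{reg} has an associated solution on $W$ if and only if \eqref{law} solves the SFRP on $W$ and every closed loop trajectory $z(\cdot)$ is bounded.
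\end{thm}

\begin{proof}
Let $\Pi$ be the local solution of \eqref{syl} given by Lemma \ref{smooth}. Assume (i) and let $w\in W^r$. Since $\mathcal A(\Pi w,w)=(\Pi Sw,Sw)$, the state $(\Pi w,w)$ belongs to every $D(\mathcal A^k)$. By \eqref{err}, the corresponding error is $(C\Pi-Q)T_S(t)w$. The uniform boundedness principle gives
$$\|(C\Pi-Q)T_S(t)\|_{\LL(W^r,Y)}\le ct^{-\beta},\qquad t\ge1 .$$
The left side does not depend on $t$, because $T_S(t)$ is a surjective isometry of $W^r$. Hence $C\Pi=Q$ on $W_c$, which is (ii). Lemma \ref{smooth} gives (ii)$\Rightarrow$(iii), Proposition \ref{suff2} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear.

Now consider the polynomial setting. An associated solution on $W$ gives regulation by Proposition \ref{suff}, and bounded trajectories by \eqref{duh}. Conversely, regulation implies (i), so $C\Pi=Q$ on $W_c$. If all trajectories are bounded, then $\sup_t\|\Lambda(t)\|<\infty$. For $w\in W_c$, \eqref{duh} reads
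$$\Pi w=\Lambda(t)T_S(-t)w+T_K(t)\Pi T_S(-t)w .$$
The last term tends to $0$, since $A_K\Pi T_S(-t)w=(\Pi S-\Delta)T_S(-t)w$ is bounded in $t$. Thus $\|\Pi w\|\le\sup_t\|\Lambda(t)\|\,\|w\|$.
\end{proof}

\begin{rem}
If $\Delta$ is conform, then \eqref{syl} has a solution on $W$, which extends the local one by uniqueness. Hence Theorem \ref{banach} and Proposition \ref{suff} recover the characterizations in \cite[Theorems 4.7--4.9]{BBMS}, with no admissibility assumption.
\end{rem}

For the rest of this section, $Z$ and $Y$ are Hilbert spaces and we are in one of the two settings. Consider the inequality
\begin{equation}\label{h}
\|x\|\le h\big(\|(i\omega-A_K)x\|+\|Cx\|\big),\qquad x\in D(A).
\end{equation}
If it holds at one frequency, then by the triangle inequality it holds with $2h$ at all frequencies within distance $1/(2h)$ of that one. The next lemma turns it into a uniform bound in time that is linear in $h$.

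\begin{lem}\label{key}
Let \eqref{h} hold for all $\omega$ in a compact set $F$. Let $z:\R\to Z$ be bounded and continuous, with values in $D(A)$ and $\supp\hat z\subset F$. If $f=\dot z-A_Kz$ is bounded and continuous, then
$$\|z\|_\infty\le c_1h\big(\|f\|_\infty+\|Cz\|_\infty\big),$$
where $c_1$ depends only on $M$.
\end{lem}

\begin{proof}
Fix a Schwartz function $\chi$ with $\supp\hat\chi\subset[-\frac12,\frac12]$ and $|\chi|\ge1$ on $[-1,0]$. Put
$$\eta=\|f\|_\infty+\|Cz\|_\infty,\qquad \tau=h(1+4M\|\chi'\|_2).$$
For $a\in\R$ let $v(t)=\chi((t-a)/\tau)z(t)$. By (F3), the functions $v$, $\dot v$ and $A_Kv$ are continuous and decay rapidly. So $\hat v$ takes values in $D(A)$, and $(i\omega-A_K)\hat v(\omega)$ is the Fourier transform of $\dot v-A_Kv$. The support of $\hat v$ lies within distance $1/(2\tau)\le1/(2h)$ of $F$, where \eqref{h} holds with $2h$. Plancherel's theorem yields
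$$\|v\|_2\le2h\big(\|\dot v-A_Kv\|_2+\|Cv\|_2\big)\le2h\tau^{1/2}\big(\|\chi\|_2\,\eta+\tau^{-1}\|\chi'\|_2\|z\|_\infty\big).$$
There is $t\in[a-\tau,a]$ with $\|z(t)\|\le\tau^{-1/2}\|v\|_2$. The variation of constants formula on $[t,a]$ and the choice of $\tau$ give
$$\|z(a)\|\le M\|z(t)\|+M\tau\eta\le\big(2Mh\|\chi\|_2+M\tau\big)\eta+\tfrac12\|z\|_\infty .$$
Take the supremum over $a$ and absorb the last term.
\end{proof}

We now sum over frequencies. The generator $A_K$ need not have any spectral decomposition, so we use orthogonality in time instead.

\begin{prop}\label{apriori}
If \eqref{H} holds, then every associated local solution of \eqref{reg} satisfies
$$\|\Pi w\|\le c\,(\|\Delta\|+\|Q\|)\,\|w\|_m,\qquad w\in W_c,$$
and therefore extends to a solution on $W_m$.
\end{prop}

\begin{proof}
Let $w\in W^r$. Write $w=\sum_jw_j'$ with $w_j'\in W(F_j)$ and $\sum_j4^j\|w'_j\|^2\le2\|w\|_m^2$, and put $w_j=g_r\star w_j'$. By (F1) and (F2), $\spec(w_j)\subset\Sigma\cap F_j\cap[-3r,3r]$. Hence only finitely many $w_j$ are nonzero. Moreover $w=\sum_jw_j$ and $\sum_j4^j\|w_j\|^2\le2c_0^2\|w\|_m^2$.

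The function $z_j(t)=\Pi T_S(t)w_j$ satisfies $\dot z_j-A_Kz_j=\Delta T_S(\cdot)w_j$ and $Cz_j=QT_S(\cdot)w_j$. Its Fourier transform is supported in $\spec(w_j)$, where \eqref{h} holds with $h=c\,2^{j+1}$. By Lemma \ref{key},
$$\|z_j\|_\infty\le c\,2^j(\|\Delta\|+\|Q\|)\|w_j\| .$$
With $\chi$ as above, the Fourier transform of $\chi z_j$ is supported in $F_j+[-\frac12,\frac12]$. If $\omega$ belongs to this set, then $m(\omega)/(2\kappa)\le2^j\le2\kappa\, m(\omega)$. So each $\omega$ belongs to at most $j_0=3+2\log_2\kappa$ of these sets. For $z=\sum_jz_j=\Pi T_S(\cdot)w$, Plancherel's theorem gives
$$\|\chi z\|_2^2\le j_0\sum_j\|\chi z_j\|_2^2\le c\,(\|\Delta\|+\|Q\|)^2\|w\|_m^2 .$$
Choose $t\in[-1,0]$ with $\|z(t)\|\le\|\chi z\|_2$. Variation of constants on $[t,0]$ gives
$$\|\Pi w\|=\|z(0)\|\le M\|\chi z\|_2+M\|\Delta\|\|w\|.$$
None of the constants depends on $r$, and the estimate follows.
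\end{proof}

In the strong setting $\sigma(A_K)$ may meet $\sigma(S)$, and even a local solution has to be constructed from the regulation property.

\begin{lem}\label{exist}
{\rm(a)} Equation \eqref{syl} has at most one local solution.

{\rm(b)} Suppose that for each $\omega\in\Sigma$ inequality \eqref{h} holds with some $h=h_\omega$. If \eqref{law} solves the SFRP on $W_m$, then \eqref{reg} has an associated local solution.
\end{lem}

\begin{proof}
In the polynomial setting, (a) is part of Lemma \ref{smooth}, and (b) follows from Theorem \ref{banach} because $W_c\subset D(S_m)$.

Consider the strong setting. Let $D$ be a linear map from $W_c$ to a Banach space that is bounded on each $W^r$. We claim that
\begin{equation}\label{adm}
DT_S(t)w\to0\ \text{ for all }w\in W_c\quad\Longrightarrow\quad D=0 .
\end{equation}
Indeed, for a continuous functional $\psi$ on the target space, $v\mapsto\psi(D(g_r\star v))$ belongs to $W^*$ and equals $\psi\circ D$ on $W^r$. Admissibility then gives $\psi(Dw)=0$ for $w\in W^r$. The difference $D$ of two local solutions satisfies $DT_S(t)w=T_K(t)Dw\to0$, so \eqref{adm} proves (a).

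For (b), let $\varepsilon>0$ and
$$\Pi_\varepsilon w=\int_0^\infty e^{-\varepsilon t}T_K(t)\Delta T_S(-t)w\,dt .$$
By Lemma \ref{basic}(b),
\begin{equation}\label{eps}
\Pi_\varepsilon S=A_K\Pi_\varepsilon+\Delta-\varepsilon\Pi_\varepsilon,\qquad\|\Delta-\varepsilon\Pi_\varepsilon\|\le(1+M)\|\Delta\| .
\end{equation}
By Fubini's theorem,
$$(C\Pi_\varepsilon-Q)w=\varepsilon\int_0^\infty e^{-\varepsilon t}E(t)T_S(-t)w\,dt .$$
Regulation and uniform boundedness give $\sup_t\|E(t)\|_{\LL(W^r,Y)}<\infty$. Hence $C\Pi_\varepsilon$ is bounded on $W^r$ uniformly in $\varepsilon$. By compactness and the observation after \eqref{h}, inequality \eqref{h} holds on $\Sigma\cap[-r,r]$ with a single constant. Lemma \ref{key}, applied to $\Pi_\varepsilon T_S(\cdot)w$, shows that
$$\sup_{\varepsilon>0}\|\Pi_\varepsilon\|_{\LL(W^r,Z)}<\infty\qquad\text{for every }r.$$

For $w\in W_c$, let $\Pi w$ be the weak limit of $\Pi_{1/k}w$ along a fixed free ultrafilter on $\mathbb N$. The map $\Pi$ is linear and bounded on each $W^r$. The graph of $A_K$ is weakly closed, so \eqref{eps} shows that $\Pi$ is a local solution of \eqref{syl}. By \eqref{err}, $(C\Pi-Q)T_S(t)w\to0$ for $w\in W_c$. Then \eqref{adm} gives $C\Pi=Q$.
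\end{proof}

For the converse we need to know that a compact observation operator hardly sees the orbits of approximate eigenvectors. Put $\varrho(t,\omega)=1$ in the strong setting, and $\varrho(t,\omega)=1+t^{1/\alpha}/(1+|\omega|)$ in the polynomial setting.

\begin{lem}\label{compact}
Let $C$ be compact. If $\omega_k\in\R$ and $x_k\in D(A)$ satisfy $\|x_k\|=1$ and $(i\omega_k-A_K)x_k\to0$, then
$$\sup_{t\ge0}\varrho(t,\omega_k)\|CT_K(t)x_k\|\longrightarrow0 .$$
\end{lem}

\begin{proof}
Let $t_k\ge0$ be arbitrary and $v_k=\varrho(t_k,\omega_k)T_K(t_k)x_k$. This sequence is bounded; in the polynomial setting this is because $t^{1/\alpha}\|T_K(t)x_k\|\le N\|A_Kx_k\|\le c(1+|\omega_k|)$. As $C$ is compact, it suffices to show that the limit $v$ of any weakly convergent subsequence is $0$. We may assume that $\omega_k\to\omega\in\R$ or $|\omega_k|\to\infty$.

In the first case $i\omega\in\sigma(A_K)$, so we are in the strong setting. Then $(i\omega-A_K)v_k\to0$, and hence $A_Kv=i\omega v$. Strong stability forces $v=0$.

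In the second case let $R_1=R(1,A_K)$. The identity
$$(1-i\omega_k)R_1x_k=x_k-R_1(i\omega_k-A_K)x_k$$
shows that $R_1x_k\to0$. In the polynomial setting we also have $t^{1/\alpha}\|T_K(t)R_1\|\le N\|A_KR_1\|$. In both settings it follows that $R_1v_k\to0$. So $R_1v=0$ and $v=0$.
\end{proof}

We say that the plant is \emph{nonresonant} if for every $\omega\in\Sigma$ there is $c_\omega$ such that
\begin{equation}\label{nonres}
\|x\|+\|u\|\le c_\omega\big(\|(i\omega-A)x-Bu\|+\|Cx\|\big),\qquad x\in D(A),\ u\in U .
\end{equation}
For a SISO plant with $i\Sigma\subset\rho(A_K)$, this means that $CR(i\omega,A_K)B\ne0$ on $\Sigma$. We can now prove the main theorem.

\begin{thm}\label{main}
Let $Z,Y$ be Hilbert spaces, let $U,W$ be Banach spaces, and let $m$ be a weight. In the polynomial or the strong setting, consider the following property.
\begin{enumerate}
\item[\rm(R$_m$)] For all $P\in\LL(W,Z)$, $Q\in\LL(W,Y)$ and $L\in\LL(W,U)$, the law \eqref{law} solves the SFRP on $W_m$ if and only if \eqref{reg} has a solution on $W_m$ with $L=\Gamma-K\Pi$.
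\end{enumerate}
Then:
\begin{enumerate}[\rm(a)]
\item \eqref{H} implies {\rm(R$_m$)}.
\item If $C$ is compact, then {\rm(R$_m$)} implies \eqref{H}.
\item If $C$ is compact, the plant is nonresonant and \eqref{H} fails, then there are $P\in\LL(W,Z)$ and $Q\in\LL(W,Y)$ such that $u=Kz$ solves the SFRP on $W_m$, while \eqref{reg} has no solution on $W_m$, associated or not.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Combine Proposition \ref{suff}, Lemma \ref{exist}(b) and Proposition \ref{apriori}.

(b) We take $L=0$, so that $\Delta=P$.

\emph{Step 1: a uniform estimate.} Let $\mathcal X$ be the space of pairs $(P,Q)\in\LL(W,Z)\times\LL(W,Y)$ for which $u=Kz$ solves the SFRP on $W_m$. Give it the norm
$$\|P\|+\|Q\|+\sup_{t\ge0}\|E(t)\|_{\LL(W_m,Y)}+\sup_{t\ge0}t^{1/\alpha}\|E(t)\|_{\LL(D(S_m),Y)},$$
where the last term is omitted in the strong setting. The norm is finite by uniform boundedness. The space is complete, because each $E(t)$ depends linearly and continuously on $(P,Q)$ and the required decay is preserved under uniform limits.

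Let $\mathcal Y$ be the space of $\Pi\in\LL(W_m,Z)$ with $\Pi D(S_m)\subset D(A)$ such that $\Pi S-A_K\Pi$ and $C\Pi$ extend to bounded operators $P_\Pi$ and $Q_\Pi$ on $W$. With the norm $\|\Pi\|+\|P_\Pi\|+\|Q_\Pi\|$ it is complete, since $A$ is closed.

The map $\Phi:\Pi\mapsto(P_\Pi,Q_\Pi)$ is bounded from $\mathcal Y$ to $\mathcal X$ by Proposition \ref{suff}, and injective by Lemma \ref{exist}(a). Property (R$_m$) implies that it is surjective. We show that surjectivity alone implies \eqref{H}. By the open mapping theorem it gives
\begin{equation}\label{omt}
\|\Pi\|_{\LL(W_m,Z)}\le c\,\|(P_\Pi,Q_\Pi)\|_{\mathcal X},\qquad\Pi\in\mathcal Y .
\end{equation}

\emph{Step 2: operators of rank one.} Fix $\omega\in\Sigma$, and let $j\ge0$ satisfy $2^{j-1}<m(\omega)\le2^j$. Let $\delta\in(0,1]$ be so small that $[\omega-3\delta,\omega+3\delta]\subset F_j$, and put $g_{\omega,r}(t)=e^{i\omega t}g_r(t)$. By (F2), there is $\psi\in W^*$ such that $\phi(w)=\psi(g_{\omega,\delta/3}\star w)$ is a nonzero functional. Since $W_m$ is dense in $W$, we may normalize it so that $\|\phi\|_{W_m^*}=1$.

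We have $\phi(w)=\phi(g_{\omega,\delta}\star w)$ and $g_{\omega,\delta}\star w\in W(F_j)$. Therefore
$$|\phi(w)|\le2c_0\,m(\omega)\|w\|,\qquad w\in W .$$
The Fourier transform of $\phi(T_S(\cdot)w)$ is supported in $[\omega-\delta,\omega+\delta]$. By (F3), for $w\in D(S_m)$,
$$|\phi((S-i\omega)w)|\le\delta\min\{\|w\|_m,\ 2c_0\,m(\omega)\|w\|\}.$$
In particular $(1+|\omega|)|\phi(w)|\le2(\|w\|_m+\|Sw\|_m)$.

For $x\in D(A)$, let $\Pi w=\phi(w)x$. The preceding estimates show that $\Pi\in\mathcal Y$, with $\|\Pi\|_{\LL(W_m,Z)}=\|x\|$ and
$$P_\Pi w=\phi(w)(i\omega-A_K)x+\phi((S-i\omega)w)x,\qquad Q_\Pi w=\phi(w)Cx .$$
The corresponding error operator is $E(t)w=-\phi(w)CT_K(t)x$. We insert $\Pi$ in \eqref{omt} and let $\delta\to0$. This gives
\begin{equation}\label{almost}
\|x\|\le c\,m(\omega)\big(\|(i\omega-A_K)x\|+\|Cx\|\big)+c\sup_{t\ge0}\varrho(t,\omega)\|CT_K(t)x\| ,
\end{equation}
with $c$ independent of $\omega\in\Sigma$ and $x\in D(A)$.

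\emph{Step 3: removing the last term.} If \eqref{H} failed, there would be $\omega_k\in\Sigma$ and unit vectors $x_k$ for which the first term on the right of \eqref{almost} tends to $0$. Since $m\ge1$, Lemma \ref{compact} shows that the second term would tend to $0$ as well. This contradicts \eqref{almost}.

(c) We first show that a nonresonant plant admits at most one local solution of \eqref{reg}. Let $(\Pi,\Gamma)$ be the difference of two such solutions. Let $\omega\in\Sigma$, $0<\delta<1/c_\omega$ and $V=W([\omega-\delta,\omega+\delta])$. For $w\in V$ we have
$$(i\omega-A)\Pi w-B\Gamma w=-\Pi(S-i\omega)w,\qquad C\Pi w=0.$$
By \eqref{nonres} and (F3), $\|\Pi w\|+\|\Gamma w\|\le c_\omega\delta\|\Pi\|_{\LL(V,Z)}\|w\|$. So $\Pi$ and $\Gamma$ vanish on $V$. By a partition of unity, each element of $W_c$ is a finite sum of vectors from such spaces $V$. This proves uniqueness.

Since \eqref{H} fails, the proof of (b) provides $(P,Q)\in\mathcal X\setminus\Phi(\mathcal Y)$. Taking $u=Kx$ in \eqref{nonres} verifies the hypothesis of Lemma \ref{exist}(b), so \eqref{reg} has a local solution with $\Gamma=K\Pi$. Any solution on $W_m$ would extend this one, and so would satisfy $\Gamma=K\Pi$ by density. Then $(P,Q)$ would belong to $\Phi(\mathcal Y)$, which is a contradiction.
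\end{proof}

\begin{cor}\label{cor:one}
Let $Z$ and $Y$ be Hilbert spaces.
\begin{enumerate}[\rm(a)]
\item Let $C$ be compact. In either setting, the equivalence {\rm(R$_1$)} on the whole space $W$ holds if and only if $\sigma(S)\subset\rho(A_K)$ and $\sup_{\lambda\in\sigma(S)}\|R(\lambda,A_K)\|<\infty$. When $\sigma(S)=i\R$, it holds if and only if $T_K$ is exponentially stable.
\item In the polynomial setting, {\rm(R$_m$)} holds with $m(\omega)=(1+|\omega|)^\alpha$, for every $C$ and every exosystem.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The resolvent bound implies (H$_1$). Conversely, (H$_1$) and Lemma \ref{compact} show that $i\omega-A_K$ is bounded below uniformly in $\omega\in\Sigma$. An imaginary spectral point of $A_K$ lies on the boundary of the spectrum and is therefore an approximate eigenvalue. The resolvent bound follows. The last assertion is the Gearhart--Pr\"uss theorem \cite{Pruss}: a bounded semigroup on a Hilbert space is exponentially stable if and only if its resolvent exists and is bounded on $i\R$.

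(b) By \eqref{res}, \eqref{H} holds for this weight.
\end{proof}

Recall that in the polynomial setting $\Delta$ is conform if and only if \eqref{syl} has a solution on $W$ \cite[Lemma 4.2]{BBMS}.

\begin{cor}\label{cor:end}
In the polynomial setting, let $Z$ and $W$ be Hilbert spaces and let $s>0$. Then every $\Delta\in\LL(W,D((-A_K)^s))$ is conform if and only if $\|R(i\omega,A_K)\|\le c(1+|\omega|)^s$ for $\omega\in\Sigma$. In particular, this is always the case for $s=\alpha$.
\end{cor}

\begin{proof}
Let $m(\omega)=(1+|\omega|)^s$, so that $W_m=D((1-S)^s)$. The operators in question are $\Delta=(1-A_K)^{-s}\Delta_0$ with $\Delta_0\in\LL(W,Z)$. If $\Pi_0$ is the local solution of \eqref{syl} for $\Delta_0$, then $(1-A_K)^{-s}\Pi_0$ is the one for $\Delta$. By \eqref{duh},
$$\|\Pi_0T_S(t)w-T_K(t)\Pi_0w\|\le Mt\|\Delta_0\|\|w\|,\qquad w\in W_c.$$
Integration against the probability density proportional to $t^{s-1}e^{-t}$ gives
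$$\|\Pi_0(1-S)^{-s}w-(1-A_K)^{-s}\Pi_0w\|\le Ms\|\Delta_0\|\|w\| .$$
Since $(1-S)^{-s}$ maps $W_c$ onto itself, $\Delta$ is conform if and only if $\Pi_0$ extends to a solution on $W_m$. Now apply Theorem \ref{main} with $Y=\{0\}$. Every law \eqref{law} then solves the SFRP, so (R$_m$) says that this extension exists for every $\Delta_0$, while \eqref{H} is the stated resolvent bound. The case $s=\alpha$ follows from \eqref{res}.
\end{proof}

\section{Application: Periodic tracking for Riesz spectral systems}\label{sec:appl}

In this section $Z$, $Y$ and $W$ are Hilbert spaces. Let $(\phi_n)$ be a Riesz basis of $Z$ with biorthogonal sequence $(\psi_n)$, and suppose that
$$A_Kz=\sum_n\mu_n\langle z,\psi_n\rangle\phi_n$$
with maximal domain. Writing $\nu_n=\operatorname{Im}\mu_n$, we assume that for some $d>0$,
\begin{equation}\label{gap}
\operatorname{Re}\mu_n\le-c(1+|\nu_n|)^{-\alpha},\qquad|\nu_n-\nu_l|\ge2d\quad(n\ne l).
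\end{equation}
The first condition gives $|\mu_n|\ge c(1+|\nu_n|)$ and
\begin{equation}\label{diag}
\sup_n\frac{e^{t\operatorname{Re}\mu_n}}{1+|\nu_n|}\le ct^{-1/\alpha},
\end{equation}
so we are in the polynomial setting. For these systems a local solution, bounded or not, already yields regulation on all of $W$.

\begin{thm}\label{riesz}
Under the assumptions of this section, the following hold.
\begin{enumerate}[\rm(a)]
\item The law \eqref{law} solves the SFRP on $W$ if and only if \eqref{reg} has an associated local solution. If $W$ has an orthogonal basis $(\theta_k)$ with $S\theta_k=i\omega_k\theta_k$, this is equivalent to
\begin{equation}\label{freq}
CR(i\omega_k,A_K)(BL+P)\theta_k=Q\theta_k\quad\text{for all }k .
\end{equation}
\item \eqref{H} holds if and only if
$\displaystyle\inf_{\omega\in\Sigma,\,n}m(\omega)\big(|i\omega-\mu_n|+\|C\phi_n\|\big)>0$.
\end{enumerate}
\end{thm}

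\begin{proof}
(a) Necessity follows from Theorem \ref{banach}. For sufficiency, let $\Pi$ be the local solution of \eqref{syl} and assume that $C\Pi=Q$. Pairing \eqref{syl} with $\psi_n$ gives
$$\langle\Pi w,\psi_n\rangle=\langle\Delta(S-\mu_n)^{-1}w,\psi_n\rangle,\qquad w\in W_c.$$
Let $\mathcal E_n$ be the spectral projection of $-iS$ for the interval $(\nu_n-d,\nu_n+d)$. These projections are mutually orthogonal. Split $\Pi=\Pi_1+\Pi_2$, where
\begin{align*}
\Pi_1w&=\sum_n\langle\Delta(S-\mu_n)^{-1}\mathcal E_nw,\psi_n\rangle\phi_n,\\
\Pi_2w&=\sum_n\langle\Delta(S-\mu_n)^{-1}(I-\mathcal E_n)w,\psi_n\rangle\phi_n .
\end{align*}
The first sum is finite for $w\in W_c$. By the spectral theorem and \eqref{gap},
$$\sum_n\|(S-\mu_n)^{-1}(I-\mathcal E_n)w\|^2\le\|w\|^2\sup_{\omega\in\R}\sum_{n:\,|\omega-\nu_n|\ge d}\frac1{|\omega-\nu_n|^2}\le\frac{\pi^2}{4d^2}\|w\|^2 .$$
Hence $\Pi_2\in\LL(W,Z)$. For $w\in D(S)$,
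$$\mu_n\langle\Pi_2w,\psi_n\rangle=\langle\Pi_2Sw,\psi_n\rangle-\langle\Delta w,\psi_n\rangle+\langle\Delta\mathcal E_nw,\psi_n\rangle .$$
Each term on the right is square summable in $n$, so $\Pi_2D(S)\subset D(A)$.

Put $G(t)=\sum_ne^{\mu_nt}\mathcal E_n$. This operator preserves $W_c$, and on $W_c$ we have $T_K(t)\Pi_1=\Pi_1G(t)$ and $C\Pi_1=Q-C\Pi_2$. Therefore \eqref{err} gives
$$E(t)=-(Q-C\Pi_2)G(t)-CT_K(t)\Pi_2$$
on $W_c$, and by continuity on $W$. The possibly unbounded operator $\Pi_1$ does not occur in this formula. Now $G(t)\to0$ strongly, and \eqref{diag} gives $\|G(t)w\|\le ct^{-1/\alpha}(\|w\|+\|Sw\|)$ for $w\in D(S)$. Both terms thus have the required decay.

Finally, $\Pi\theta_k=R(i\omega_k,A_K)\Delta\theta_k$, and the $\theta_k$ with $|\omega_k|\le r$ span a dense subspace of $W^r$. So $C\Pi=Q$ on $W_c$ is equivalent to \eqref{freq}.

(b) For necessity, take $x=\phi_n$. Conversely, given $\omega\in\Sigma$, choose $n$ with $\nu_n$ nearest to $\omega$. Then $|i\omega-\mu_l|\ge d$ for $l\ne n$. Write $x\in D(A)$ as $x=\xi\phi_n+x'$ with $\xi=\langle x,\psi_n\rangle$. We have
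$$\|x'\|+|\xi||i\omega-\mu_n|\le c\|(i\omega-A_K)x\|,\qquad|\xi|\|C\phi_n\|\le\|Cx\|+\|C\|\|x'\| .$$
Together with the assumed lower bound, these inequalities give \eqref{H}.
\end{proof}

We specialize to periodic tracking. Let $U=Y=\mathbb C$, $K=0$, $\omega_k=2\pi k/p$ and $\theta_k(t)=e^{i\omega_kt}$. Let $W$ be the space of functions $\sum_ky_k\theta_k$ with norm $(\sum_kf_k^2|y_k|^2)^{1/2}$, where $f_k\ge1$ and $(f_k^{-1})\in\ell^2$. The group $T_S$ is translation, and $Qw=w(0)$. Put $H(i\omega)=CR(i\omega,A)B$ and $H_d(k)=CR(i\omega_k,A)P\theta_k$.

\begin{cor}\label{siso}
Assume \eqref{gap} and $H(i\omega_k)\ne0$ for all $k$. Then some law $u=Lw$ solves the SFRP on $W$ if and only if
$$\sum_k\frac{|1-H_d(k)|^2}{|H(i\omega_k)|^2f_k^2}<\infty .$$
\end{cor}

\begin{proof}
Condition \eqref{freq} reads $L\theta_k=(1-H_d(k))/H(i\omega_k)$. These values define a bounded functional on $W$ exactly when the series converges.
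\end{proof}

In \cite[Theorem 5.1]{BBMS} this summability condition is shown to be sufficient when $BL+P$ is conform, without the separation condition in \eqref{gap}. Our first example satisfies \eqref{gap}, but conformity fails.

\begin{exm}[\textbf{Regulation without a bounded solution of the regulator equations}]
Let $(\phi_n)_{n\in\mathbb Z}$ be orthonormal, $\beta>\frac12$, $b_n=(1+|n|)^{-\beta}$ and $b=\sum_nb_n\phi_n$. Take
$$\mu_n=in-b_n^2,\qquad Bu=ub,\qquad C=B^*,\qquad P=0,$$
so that \eqref{gap} holds with $\alpha=2\beta$. Let $p=2\pi$ and $f_k=(1+|k|)^\gamma$ with $\gamma>\frac12$. Then $W$ is the periodic Sobolev space of order $\gamma$. In the series
$$H(ik)=\sum_n\frac{b_n^2}{i(k-n)+b_n^2},$$
all terms have positive real part and the term $n=k$ equals $1$. Thus $1\le|H(ik)|\le1+\|b\|^2$. By Corollary \ref{siso}, the SFRP on $W$ is solvable for every $\gamma>\frac12$.

Any solution of \eqref{reg} satisfies $\Gamma\theta_k=1/H(ik)$ and $\Pi\theta_k=R(ik,A)b/H(ik)$. Looking at the $k$-th coordinate, we obtain
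$$\frac{\|\Pi\theta_k\|}{\|\theta_k\|}\ge\frac{(1+|k|)^{\beta-\gamma}}{1+\|b\|^2}.$$
For $\frac12<\gamma<\beta$, the regulator equations therefore have no solution on $W$. Every reference signal in $W$ is tracked with a bounded periodic input, and yet by Theorem \ref{banach} some state trajectory is unbounded.
\end{exm}

\begin{exm}[\textbf{The exact loss depends on the period}]
Let $Y=\mathbb C$ and, for $n\in\mathbb Z\setminus\{0\}$, let
$$\nu_n=\pi n,\qquad-\operatorname{Re}\mu_n\asymp|n|^{-\alpha},\qquad|C\phi_n|\asymp|n|^{-\beta},\qquad\beta>\tfrac12 .$$
For $\alpha=2$, the perturbed wave equation in \cite[Example 1]{BBMS} has a spectrum of this form. Let $\Sigma=(2\pi/p)\mathbb Z$ and $m(\omega)=(1+|\omega|)^s$ with $s\ge0$. In Theorem \ref{riesz}(b), only the points of $\Sigma$ nearest to $\pi n$ matter. By Theorem \ref{main}, (R$_m$) holds if and only if
$$\inf_{n\ge1}n^s\Big(\operatorname{dist}\big(\tfrac{np}2,\mathbb Z\big)+n^{-\min\{\alpha,\beta\}}\Big)>0 .$$
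For rational $p$ this means $s\ge\min\{\alpha,\beta\}$. For badly approximable $p$, such as $\sqrt2$, it means $s\ge\min\{\alpha,\beta,1\}$; here necessity follows from Dirichlet's approximation theorem. The same theorem shows that the condition fails for $s=0$, whatever the period.
\end{exm}

\begin{rem}
The separation condition cannot be omitted from Theorem \ref{riesz}(a). Let $\{\phi_n,\phi_n'\}_{n\ge1}$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $in-n^{-2}$ and $in-2n^{-2}$, and let $C\phi_n=C\phi'_n=1/n$. Let $(\theta_n)_{n\ge1}$ be an orthonormal basis of $W$ with $S\theta_n=in\theta_n$. Take $B=0$, $Q=0$ and $P\theta_n=\phi_n-2\phi_n'$. Then $\Pi\theta_n=n^2(\phi_n-\phi_n')$ defines a local solution with $C\Pi=0$. However,
$$\sup_{t\ge0}|E(t)\theta_n|=\sup_{t\ge0}n\big(e^{-t/n^2}-e^{-2t/n^2}\big)=\frac n4 .$$
By uniform boundedness, the error is unbounded for some $w_0\in W$.
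\end{rem}

\end{document}
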